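# EXACT STEP-SIZE LIMITS FOR GRADIENT TYPE ADAPTIVE FILTERS WITH NON-SYMMETRIC MATRIX STEP-SIZES

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the step-sizes for which a normalized gradient type filter with a non-symmetric step-size matrix $G$, $G+G^H>0$, is mean square stable regardless of its input distribution. Let $\tau$ be the maximum of $|\Im\, x^HGx|/\Re\, x^HGx$. The filter is stable for all independent, identically distributed regressors if and only if its normalized step-size satisfies $\alpha<2/(1+\tau^2)$. Sharp bounds on learning rate and steady-state error follow. We then drop the independence assumption. A step-size that is safe for all Markov inputs with irreversibility angle at most $\psi$ exists if and only if $\psi$ and the phase spread of $G$ add up to at most $\pi/2$. We find this step-size limit exactly as well; for real $G$ it is $2/(1+\tau)$. Neither limit depends on filter length, eigenvalue spread or mixing time.**

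## I. Introduction

Matrix step-sizes accelerate gradient type adaptive filters at little cost. For Hermitian positive definite matrices, energy arguments give step-size bounds that hold for every input [1]. The non-symmetric case was taken up by Rupp [2], whose Theorems 2.1–2.3 state sufficient conditions for mean square convergence. They require independent regressors, involve the input autocorrelation matrix, and may leave no admissible step-size. Later work showed that asymmetric algorithms can be mean square stable and still diverge under worst case excitation [3], [4].

For a known input law, stability is decided by the spectral radius of a second moment operator [5], [6]. Lorenz, Rose and Schöpfer [7] give a simpler sufficient condition for the closely related Kaczmarz method with mismatched adjoint, which again involves the sampling law. The bounds of linear stochastic approximation depend on the mean system matrix and, for Markov data, on the mixing of the chain [8], [9]. For general non-symmetric recursions, a step-size that serves a whole class of distributions need not exist [10].

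We show that for the filter of [2] such step-sizes do exist, and we compute their limits from $G$ alone. Theorem 2.1 treats independent regressors, and Theorems 2.2 and 2.3 treat Markov regressors. To our knowledge these limits are new. We build on three known ideas: the quadratic form on covariance matrices used for symmetric LMS in [11], the Hermitian part of $G^{-1}$ [12], and the addition of phases as in the small phase theorem [13].

Let $d_k=x_k^Hw_o+v_k$ with $x_k\in\mathbb C^M$, $M\ge2$. The noise $v_k$ is zero-mean, white, of variance $N_o$, and independent of the process generating the regressors. Starting from a fixed $\tilde w_0$, the parameter error vector obeys

$$\tilde w_k=\tilde w_{k-1}-2\mu_kGx_k(e_{a,k}+v_k),\qquad e_{a,k}=x_k^H\tilde w_{k-1}.\tag{1}$$

We assume $S=\frac12(G+G^H)>0$ and let $\mu_k\ge0$ be a fixed function of $x_k$. Our main case is the normalization of [2, Theorem 2.3],

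$$\mu_k=\frac{\alpha}{x_k^H(G+G^H)x_k},\qquad\alpha>0,\tag{2}$$

with $\mu_k=0$ if $x_k=0$. We abbreviate

$$y_k=\sqrt{2\mu_k}\,x_k,\qquad A(y)=I-Gyy^H,\qquad\Phi_k=A(y_k)\cdots A(y_1).$$

A stationary input is *exciting* if $R=\mathbb E[y_ky_k^H]>0$. The filter is *mean square stable* if

$$\rho=\limsup_{k\to\infty}\big(\mathbb E\|\Phi_k\|_F^2\big)^{1/k}<1.$$

## II. Stability Analysis

Let $t_1\le\dots\le t_M$ be the eigenvalues of $\frac1{2i}S^{-1/2}(G-G^H)S^{-1/2}$, and define

$$\tau=\max_m|t_m|,\qquad\Delta=\arctan t_M-\arctan t_1,$$

$$\hat G=G^HS^{-1}G=\Big[\tfrac12(G^{-1}+G^{-H})\Big]^{-1}.$$

The *phase spread* $\Delta$ is the opening angle of the smallest sector containing all values $x^HGx$. For real $G$ we have $t_M=-t_1=\tau$.

For invertible $C$, the substitution $\tilde w\to C\tilde w$, $x\to C^{-H}x$, $G\to CGC^H$ preserves (1), (2), $\rho$, $y^H\hat Gy$ and the eigenvalues of $SR$. All derivations may therefore use *normal coordinates*:

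$$G=I+iT=\operatorname{diag}(g_m),\qquad g_m=1+it_m,\qquad S=I,\qquad\hat G=\operatorname{diag}(|g_m|^2).$$

In these coordinates (2) means $\|y_k\|^2=\alpha$ whenever $x_k\ne0$.

Our tool is a real bilinear form on Hermitian matrices,

$$B(X,Y)=\operatorname{tr}(XG^{-1}YG^{-H})=\sum_{m,n}\frac{\overline{X_{mn}}\,Y_{mn}}{g_m\bar g_n}.\tag{3}$$

In general it is neither symmetric nor definite. For $K\ge0$, $K\neq0$, however,

$$0<B(K,K)\le\operatorname{tr}(K\hat G^{-1}K).\tag{4}$$

Indeed, $B(K,K)=\|K^{1/2}G^{-1}K^{1/2}\|_F^2$, and the matrix inside the norm has the nonzero Hermitian part $K^{1/2}\hat G^{-1}K^{1/2}$. The upper bound follows from (3) and $2|g_mg_n|^{-1}\le|g_m|^{-2}+|g_n|^{-2}$.

We also use the Perron–Frobenius theorem for cones [14, Ch. 1]. If a linear map $\mathcal L$ on finite tuples of Hermitian matrices preserves positive semidefiniteness, then its spectral radius is an eigenvalue with a positive semidefinite eigenvector. Since every tuple lies between two multiples of the identity, this radius equals $\lim_k(\operatorname{tr}\mathcal L^kI)^{1/k}$.

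Each lemma and theorem below is proved by the derivation preceding it.

### A. Analysis for Independent Regressors

Let $K$ be Hermitian, $A=A(y)$ and $\kappa=y^HKy$. Then

$$K-AKA^H=Gyy^HK+Kyy^HG^H-\kappa\,Gyy^HG^H.\tag{5}$$

Inserting (5) into (3) gives

$$B(K,K-AKA^H)=y^HK(G^{-H}+G^{-1})Ky-\kappa^2.$$

Together with the Cauchy–Schwarz inequality for $\hat G^{1/2}y$ and $\hat G^{-1/2}Ky$, this yields a local relation.

**Lemma 2.1:** *For every Hermitian $K$ and every $y$,*

$$B(K,K-AKA^H)=2\,y^HK\hat G^{-1}Ky-\kappa^2,\qquad\kappa^2\le(y^H\hat Gy)\,(y^HK\hat G^{-1}Ky).\tag{6}$$

Now let the regressors be independent and identically distributed (i.i.d.) and exciting, with $y_k^H\hat Gy_k\le\ell<2$. Put $\mathcal LK=\mathbb E[AKA^H]$. Since $\mathbb E[\Phi_k\Phi_k^H]=\mathcal L^kI$, the spectral radius of $\mathcal L$ is $\rho$. Hence $\mathcal LK=\rho K$ for some $K\ge0$, $K\ne0$. We average (6) for this $K$ and apply (4):

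$$(1-\rho)B(K,K)\ge(2-\ell)\operatorname{tr}(RK\hat G^{-1}K)\ge(2-\ell)\lambda_{\min}(R)\,B(K,K).$$

As $B(K,K)>0$, we obtain $\rho\le1-(2-\ell)\lambda_{\min}(R)$.

Next we include the noise and assume $\mathbb E\mu_k^2<\infty$. Because $\rho<1$, the matrix $\mathbb E[\tilde w_k\tilde w_k^H]$ converges to the solution $K$ of

$$K-\mathcal LK=N_o\,\mathbb E[2\mu\,Gyy^HG^H].$$

Applying $B(K,\cdot)$ and (6) gives $(2/\ell-1)\,\mathbb E\kappa^2\le N_o\,\mathbb E[2\mu\kappa]$. Therefore

$$\big(\mathbb E[2\mu\kappa]\big)^2\le\mathbb E[4\mu^2]\,\mathbb E\kappa^2\le\mathbb E[4\mu^2]\,\frac{\ell N_o}{2-\ell}\,\mathbb E[2\mu\kappa].$$

By independence, $\mathbb E[2\mu\kappa]=\lim_k\mathbb E[4\mu_k^2|e_{a,k}|^2]$, so this bounds the steady-state error.

Under (2) we may take $\ell=\alpha(1+\tau^2)$. To see that the resulting range cannot be enlarged, draw $x_k$ uniformly from the coordinate vectors $e_1,\dots,e_M$. The line spanned by an $e_m$ with $|t_m|=\tau$ is invariant under all updates, and for $w$ on this line

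$$\mathbb E\|Aw\|^2=\Big[1-\frac\alpha M\big(2-\alpha(1+\tau^2)\big)\Big]\|w\|^2.\tag{7}$$

Thus $\rho\ge1$ if $\alpha(1+\tau^2)=2$, and $\rho>1$ for all larger $\alpha$. We state the result in the original coordinates.

**Theorem 2.1:** *Let $G+G^H>0$.*

*(a) The filter (1), (2) is mean square stable for every exciting i.i.d. input if and only if*

$$\alpha<\alpha_{\rm ind}:=\frac2{1+\tau^2}.\tag{8}$$

*(b) For any step-size rule with $2\mu_kx_k^H\hat Gx_k\le\ell<2$ and any exciting i.i.d. input,*

$$\rho\le1-(2-\ell)\,\lambda_{\min}(SR).\tag{9}$$

*If also $\mathbb E\mu_k^2<\infty$, then $\mathbb E[\tilde w_k\tilde w_k^H]$ converges and*

$$\lim_{k\to\infty}\frac{\mathbb E[\mu_k^2|e_{a,k}|^2]}{\mathbb E[\mu_k^2]}\le\frac{\ell}{2-\ell}\,N_o.\tag{10}$$

Under (2) the right side of (10) is $\alpha N_o/(\alpha_{\rm ind}-\alpha)$. This has the form of [2, (20)], with a known constant in place of the unknown $\bar\lambda$.

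*Example A:* Let all $|t_m|=\tau$ and use the input of (7). Then (7) holds for all $w$, and the steady-state matrix is $K=\frac{\ell N_o}{2-\ell}I$. Hence (9) and (10) both hold with equality, for every $M$, $\tau$ and $\alpha<\alpha_{\rm ind}$.

### B. Analysis for Markov Regressors

In Sections II-B and II-C the step-size is (2). Let $x_k=x(s_k)$, where $s_k$ is a stationary Markov chain with law $\pi$ on a standard Borel space. The operator

$$(Pf)(s)=\mathbb E[f(s_{k-1})\mid s_k=s]$$

is a contraction on the complex space $L^2(\pi)$, with inner product $\langle f,h\rangle=\mathbb E[\bar fh]$. We require ergodicity in the form

$$\|f-\mathbb Ef\|\le C_0\|f-Pf\|\quad\text{for all }f\tag{11}$$

with some finite $C_0$. Every finite irreducible chain satisfies (11), including periodic ones.

The numbers $\langle f+Pf,f-Pf\rangle$ have real part $\|f\|^2-\|Pf\|^2\ge0$ and imaginary part $-2\Im\langle f,Pf\rangle$. The *irreversibility angle* of the chain is the smallest $\psi\in[0,\pi/2]$ such that they all lie in the closed sector $|\arg(\cdot)|\le\psi$. It vanishes exactly for reversible chains. This is a variant of the sector condition for Markov processes [15]. We write $\mathcal X(\psi)$ for the class of exciting inputs generated by chains that satisfy (11) and have angle at most $\psi$.

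The step-size limit will come from the polynomial

$$Q(\beta,t;a,b)=(\beta-ta)(\beta-tb)-(t-a)(b-t).$$

For $t\in[t_1,t_M]$, the larger root of $Q(\cdot,t;t_1,t_M)$ is

$$\beta_+(t)=\tfrac12\Big[t(t_1+t_M)+\sqrt{t^2(t_M-t_1)^2+4(t-t_1)(t_M-t)}\Big].$$

We set

$$\beta_*=\max_{t_1\le t\le t_M}\beta_+(t),\qquad\alpha_{\rm dep}=\frac2{1+\beta_*},\qquad\beta=\frac2\alpha-1.\tag{12}$$

Note that $\beta_+(t)\ge\max(tt_1,tt_M)\ge t^2$, and that the larger of $\beta_+(t_1)$ and $\beta_+(t_M)$ equals $\tau^2$. In particular $\alpha_{\rm dep}\le\alpha_{\rm ind}$.

We first need a second local relation. Assume $\alpha<\alpha_{\rm dep}$, that is, $\beta>\beta_*$. Let $\|y\|^2=\alpha$, let $K$ be Hermitian, and put

$$J=AKA^H,\qquad g=y^HGy=\alpha(1+it),\qquad z=G^{-1}Ky-\tfrac\kappa2\,y.$$

Then $2-g=\alpha(\beta-it)\ne0$ and $y^HGz=\kappa(2-g)/2$. Equation (5) becomes $K-J=G(yz^H+zy^H)G^H$, which gives

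$$(K+J)y=2Ky-(K-J)y=(2-\bar g)Gz+\tfrac12\kappa\bar g\,Gy.$$

By (3), $B(K+J,K-J)=2\Re\{z^H(K+J)y\}$. Eliminating $\kappa$, we find

$$B(K+J,K-J)=2\Re\Big\{(2-\bar g)\,z^HGz+\frac{\bar g}{2-g}(y^HGz)(z^HGy)\Big\}.\tag{13}$$

Write $z=pe+qe'$ with $e=y/\sqrt\alpha$ and a unit vector $e'\perp e$. Choose the phase of $e'$ so that $h=e^HTe'$ is real, and let $t'=e'^HTe'$. With $W=(1+it)|p|^2+2ih\,\Re\{\bar pq\}$ we have

$$z^HGz=W+(1+it')|q|^2,\qquad(y^HGz)(z^HGy)=\alpha\big[(1+it)W-h^2|q|^2\big].$$

Let $D=\beta^2+t^2$ and $\gamma=1+(1+t^2)/D$. The right side of (13), divided by $2\alpha$, equals

$$\gamma\big[(\beta-t^2)|p|^2-2th\,\Re\{\bar pq\}\big]+\Big[\beta-tt'-\frac{h^2(\beta+t^2)}D\Big]|q|^2.$$

We complete the square, using $\beta>t^2$ and $\frac{\beta+t^2}D+\frac{\gamma t^2}{\beta-t^2}=\frac{1+t^2}{\beta-t^2}$. The result is

$$\gamma(\beta-t^2)\Big|p-\frac{thq}{\beta-t^2}\Big|^2+\frac{(\beta-t^2)(\beta-tt')-h^2(1+t^2)}{\beta-t^2}\,|q|^2.\tag{14}$$

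Let $a\le b$ be the eigenvalues of $\begin{pmatrix}t&h\\h&t'\end{pmatrix}$. This matrix is a compression of $T$, so $t_1\le a\le t\le b\le t_M$. Moreover,

$$h^2=(t-a)(b-t),\qquad(\beta-ta)(\beta-tb)=(\beta-t^2)(\beta-tt')-t^2h^2.$$

The last numerator in (14) is therefore $Q(\beta,t;a,b)$. It is affine in $a$ and in $b$ separately, so its minimum over $[t_1,t]\times[t,t_M]$ is attained at a corner. At $(t_1,t_M)$ it is positive because $\beta>\beta_+(t)$. At the other corners it is a product of two of the positive numbers $\beta-tt_1$, $\beta-t^2$, $\beta-tt_M$.

Thus (14) is positive definite in $(p,q)$. By compactness this holds uniformly in $e$ and $e'$. Finally, $Ky=Gz+Gy\,(y^HGz)/(2-g)$ has norm at most a constant times $\|z\|$.

**Lemma 2.2:** *In normal coordinates, let $\alpha<\alpha_{\rm dep}$. There is $c>0$ such that, for all Hermitian $K$ and all $y$ with $\|y\|^2=\alpha$ or $y=0$, the matrix $J=AKA^H$ satisfies*

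$$B(K+J,K-J)\ge c\,\|Ky\|^2.$$

We now turn to the chain. For Hermitian matrix functions $X,Y$ of the state, let

$$\mathbb B(X,Y)=\mathbb E\,B(X,Y)=\sum_{m,n}\frac{\langle X_{mn},Y_{mn}\rangle}{g_m\bar g_n}.$$

The sum is real, and each weight $1/(g_m\bar g_n)$ has argument at most $\Delta$ in modulus. If every inner product lies in the sector of angle $\psi$ and $\Delta+\psi\le\pi/2$, then every term has nonnegative real part.

**Lemma 2.3:** *If the chain has angle at most $\psi$ and $\Delta+\psi\le\pi/2$, then every square integrable Hermitian $X$ satisfies*

$$\mathbb B(X,X)\ge0,\qquad\mathbb B(X+PX,X-PX)\ge0.$$

To obtain a global statement, assume the hypotheses of both lemmas and take an input in $\mathcal X(\psi)$. By the Markov property, $K_k(s)=\mathbb E[\tilde w_{k-1}\tilde w_{k-1}^H\mid s_k=s]$ obeys

$$K_{k+1}=\mathcal LK_k+N_oP(2\mu\,Gyy^HG^H),\qquad\mathcal LK:=P(AKA^H).\tag{15}$$

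Since $y$ is bounded, $\mathcal L$ is a bounded operator on $L^2(\pi;\mathbb C^{M\times M})$. Its spectral radius $r$ is at least $\rho$, because $\mathbb E\|\Phi_k\|_F^2=\mathbb E\operatorname{tr}\mathcal L^kI$. Suppose that $r\ge1$.

Every element of norm one can be written as $X_1-X_2+iX_3-iX_4$ with $X_j\ge0$ of norm at most one. Also, $\mathbb E\operatorname{tr}(X\mathcal L^kY)\ge0$ for $X,Y\ge0$. The Neumann series then gives

$$\|(\lambda-\mathcal L)^{-1}\|\le16\,\|(|\lambda|-\mathcal L)^{-1}\|,\qquad|\lambda|>r.$$

Some spectral point has modulus $r$, so the resolvent is unbounded as $\lambda\downarrow r$. Hence there is a sequence of functions $K$ of norm one with $\mathcal LK-rK\to0$. As $\mathcal L$ commutes with $K\mapsto K^H$, we may take them Hermitian.

Along this sequence put $J=AKA^H$, so that $PJ-rK\to0$. Bilinearity alone gives

$$r\,\mathbb B(K+J,K-J)+\mathbb B(J+rK,J-rK)=(1-r)\big[r\,\mathbb B(K,K)+\mathbb B(J,J)\big].$$

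By Lemma 2.3 the right side is nonpositive, and the second term on the left is at least $-o(1)$. Lemma 2.2 therefore forces $\mathbb E\|Ky\|^2\to0$.

From (5) we now get $J-K\to0$, and thus $PK-rK\to0$. Since $P$ is a contraction, $r=1$. By (11), $K-\bar K\to0$ with $\bar K=\mathbb EK$. Consequently

$$\operatorname{tr}(\bar KR\bar K)=\mathbb E\|\bar Ky\|^2\to0.$$

As $R>0$, this implies $\bar K\to0$ and so $K\to0$, a contradiction. Hence $r<1$. In addition, (15) converges whenever its forcing term is square integrable.

**Theorem 2.2:** *Let $G+G^H>0$ and $\psi\in[0,\pi/2]$. If*

$$\Delta+\psi\le\frac\pi2\qquad\text{and}\qquad\alpha<\alpha_{\rm dep},\tag{16}$$

*then the filter (1), (2) is mean square stable for every input in $\mathcal X(\psi)$. If also $\mathbb E\mu_k^2<\infty$, then $\mathbb E\|\tilde w_k\|^2$ has a finite limit independent of $\tilde w_0$.*

### C. Analysis of Divergent Inputs

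We show that neither bound in (16) can be improved. For $\alpha>\alpha_{\rm ind}$, the input of (7) lies in $\mathcal X(0)$ and has $\rho>1$. We may thus assume $\alpha\le\alpha_{\rm ind}$, that is, $\beta\ge\tau^2$.

*Reduction to a plane.* It suffices to find a finite irreducible chain of angle at most $\psi$, with regressors in the plane of $e_1$ and $e_M$, for which $\rho>1$. This plane is invariant under the corresponding updates.

To make such an input exciting, replace each regressor independently, with a small probability, by a random member of a basis. The state becomes $(s_k,\omega_k)$ with i.i.d. $\omega_k$. Split a function of this state as $f=f_0+f_1$, where $f_0$ is its average over $\omega$. The enlarged operator $\tilde P$ satisfies $\tilde Pf=Pf_0$, so

$$\langle f+\tilde Pf,f-\tilde Pf\rangle=\langle f_0+Pf_0,f_0-Pf_0\rangle+\|f_1\|^2.$$

Hence the angle does not grow. The new $\rho$ is the spectral radius of the finite-dimensional map $K\mapsto P(\mathbb E_\omega[AKA^H])$. By continuity it still exceeds one if the replacement probability is small.

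*The step-size bound.* Let $\tau^2\le\beta<\beta_*$ and let $t$ maximize $\beta_+$. Then $t_1<t<t_M$. The smaller root of $Q(\cdot,t;t_1,t_M)$ is less than $\min(tt_1,tt_M)\le\beta$, so $Q(\beta,t;t_1,t_M)<0$. Let the regressor alternate between

$$y_\pm=\sqrt\alpha\,(\sqrt p\,e_1\pm\sqrt q\,e_M),\qquad p=\frac{t_M-t}{t_M-t_1},\quad q=1-p.$$

This two-state chain is reversible. On the plane, $A(y_-)A(y_+)=(\Sigma A(y_+))^2$ with $\Sigma=\operatorname{diag}(1,-1)$. The characteristic polynomial of $\Sigma A(y_+)$ is $\nu^2+c_1\nu+c_0$, where

$$c_1=\alpha(pg_1-qg_M),\qquad c_0=\alpha(1+it)-1.$$

If both roots were in the closed unit disc, the Schur–Cohn test would give $|c_1-c_0\bar c_1|\le1-|c_0|^2$. With $b_1=\alpha^2p(\beta-tt_1)$ and $b_2=\alpha^2q(\beta-tt_M)$, however,

$$1-|c_0|^2=b_1+b_2,\qquad c_1-c_0\bar c_1=b_1-b_2-2i\alpha^2pq(t_M-t_1).$$

It follows that

$$(1-|c_0|^2)^2-|c_1-c_0\bar c_1|^2=4\alpha^4pq\,Q(\beta,t;t_1,t_M)<0.$$

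So one root lies outside the disc, and $\rho>1$.

*The phase bound.* Let $\Delta+\psi>\pi/2$, which implies $\Delta>0$. A diagonal congruence followed by a unitary one brings $G$ on the plane to the form

$$G=e^{i\phi}(I+\sigma\Omega),\qquad\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\sigma=\tan\frac\Delta2,$$

where $\phi=\frac12(\arctan t_1+\arctan t_M)$. For $n\ge3$ put $\delta=\pi/n$. We use the regressors $u_l=(\cos l\delta,\sin l\delta)^T$, with $l$ taken modulo $n$, since their sign is irrelevant. The update matrices are

$$A_l=I-\alpha(1+i\tan\phi)(I+\sigma\Omega)u_lu_l^T.$$

Because $|\tan\phi|<\tau$ and $\alpha\le\alpha_{\rm ind}$, we have $|1-\alpha(1+i\tan\phi)|<1$. The matrix $(I+\sigma\Omega)u_lu_l^T$ is idempotent, so the powers of $A_l$ converge to

$$\Pi_l=I-(I+\sigma\Omega)u_lu_l^T=\Omega u_l(\Omega u_l-\sigma u_l)^T.$$

For $V_l=\Omega u_l(\Omega u_l)^T$ this gives

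$$\Pi_lV_{l\pm1}\Pi_l^T=(\cos\delta\pm\sigma\sin\delta)^2\,V_l.\tag{17}$$

Let the chain stay at $l$ with probability $1-\varepsilon$ and move to $l\mp1$ with probability $\varepsilon(1\pm\eta)/2$, where $0\le\eta\le1$. For $\eta=0$ it is reversible. In general $P$ is circulant, with eigenvalues

$$\lambda_j=1-\varepsilon(1-\cos2j\delta-i\eta\sin2j\delta),\qquad j=0,\dots,n-1.$$

Each $\langle f+Pf,f-Pf\rangle$ is a nonnegative combination of the numbers $(1+\bar\lambda_j)(1-\lambda_j)$. The angle of the chain is therefore at most $\arctan(\eta\cot\delta)+O(\varepsilon)$.

If $\Delta>\pi/2$, choose $\eta=0$. Otherwise choose $\psi'\in(\pi/2-\Delta,\psi)$ and take $n$ so large that $\eta=\tan\psi'\tan\delta\le1$. In both cases the angle is at most $\psi$ for small $\varepsilon$, and

$$\Lambda:=\sum_\pm\frac{1\pm\eta}2(\cos\delta\pm\sigma\sin\delta)^2=1+2\sigma\sin^2\!\delta\,(\eta\cot\delta-\cot\Delta)>1.$$

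Let $N$ be a holding time of the chain, which is geometric with mean $1/\varepsilon$. Put $\zeta=1-\varepsilon^2$ and define

$$(\mathcal U_\varepsilon X)_l=\mathbb E\Big[\zeta^NA_l^N\Big(\tfrac{1+\eta}2X_{l+1}+\tfrac{1-\eta}2X_{l-1}\Big)(A_l^N)^H\Big].$$

As $\varepsilon\to0$, we have $N\to\infty$ and $\zeta^N\to1$ in probability. By bounded convergence and (17), $\mathcal U_\varepsilon$ tends to a map with eigenvector $(V_l)$ and eigenvalue $\Lambda$. Its spectral radius thus exceeds one for small $\varepsilon$.

Let $k_j$ be the time at which the $j$th holding period ends. On the plane,

$$\mathbb E\big[\zeta^{k_j}\|\Phi_{k_j}\|_F^2\big]=\frac1n\sum_l\operatorname{tr}(\mathcal U_\varepsilon^jI)_l,$$

which is unbounded in $j$. Hence $\sum_k\zeta^k\,\mathbb E\|\Phi_k\|_F^2=\infty$, and so $\rho\ge1/\zeta>1$.

**Theorem 2.3:** *Let $G+G^H>0$, $\psi\in[0,\pi/2]$ and $\alpha>0$. If $\Delta+\psi>\pi/2$ or $\alpha>\alpha_{\rm dep}$, then $\mathcal X(\psi)$ contains a finite-state input for which the filter (1), (2) has $\rho>1$.*

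Theorems 2.2 and 2.3 decide every case except the single step-size $\alpha=\alpha_{\rm dep}$.

### D. Consequences

For real $G$ we have $\Delta=2\arctan\tau$ and $\beta_+(t)^2=\tau^2-t^2(1-\tau^2)$. If $\tau\le1$, then $\beta_*=\tau$, attained at $t=0$.

The divergent inputs can also be taken real. A real congruence turns $G$ into a direct sum of ones and blocks $I+t\Omega$. In that basis (7) holds on the plane of the block $I+\tau\Omega$, and the vectors $u_l$ are real. The eigenvectors of this block are complex conjugates, so for $t=0$ the vectors $y_\pm$ are real up to a phase factor.

**Corollary 2.1:** *Let $G$ be real with $G+G^T>0$. For real as well as complex regressors, the filter (1), (2) has the following limits.*

1. *It is stable for all exciting i.i.d. inputs if and only if $\alpha<2/(1+\tau^2)$.*
2. *If $\tau\le\tan(\pi/4-\psi/2)$, it is stable on all of $\mathcal X(\psi)$ for $\alpha<2/(1+\tau)$, but not for $\alpha>2/(1+\tau)$.*
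3. *If $\tau>\tan(\pi/4-\psi/2)$, no positive step-size is stable on all of $\mathcal X(\psi)$.*

For reversible inputs the dividing line is thus $\tau=1$, however slowly the chain mixes. For a chain with $\|Pf\|\le\varrho\|f\|$ on zero-mean functions, $\varrho<1$, the definition of the angle gives $\tan\psi\le2\varrho/(1-\varrho^2)$. The second case then applies whenever $\tau\le(1-\varrho)/(1+\varrho)$.

The choice $\psi=\pi/2$ in Theorem 2.3 bears on the closing remark of [2], where simulations suggested robustness for small step-sizes. A noise-free bound $\sum_k\mu_k|e_{a,k}|^2\le C\|\tilde w_0\|^2$ for all regressor sequences would give $\|\Phi_k\|=O(\sqrt k)$ by (1), and hence $\rho\le1$. If $\Delta>0$, no such bound holds at any step-size. This agrees with the worst case divergence reported in [3], [4].

Methods A and B of [2] use $\mu_k=\alpha/(x_k^HG^H\Theta Gx_k)$, with $\Theta=F^HF>0$ or $\Theta=F+F^H>0$. Here $y_k^H\hat Gy_k\le2\alpha/\lambda_{\min}(\Theta S)$, so Theorem 2.1(b) applies.

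**Corollary 2.2:** *With these normalizations and $G+G^H>0$, the filter is mean square stable for every exciting i.i.d. input if $\alpha<\lambda_{\min}(\Theta S)$.*

For $\Theta=I$ this is the bound that Examples A and B of [2] give for white input only.

Lemma 2.1 also covers unnormalized filters. Let $y_k$ be i.i.d. with $\mathbb E\|y_k\|^4<\infty$, and let $\hat B$, $\hat{\mathcal L}$, $\hat\rho$ belong to the filter with $\hat G$ in place of $G$ and the same $y_k$. The identity in (6) has the same right side for both filters. Since $\hat G^{-1}(I-\hat Gyy^H)$ is Hermitian, $\hat{\mathcal L}$ is self-adjoint in the inner product $\hat B$. For the eigenvector $K\ge0$ of $\mathcal L$ we obtain

$$(1-\rho)B(K,K)=\hat B(K,K-\hat{\mathcal L}K)\ge(1-\hat\rho)\hat B(K,K).$$

Moreover, (3) gives $B(K,K)\le(1+\tau^2)\hat B(K,K)$.

**Corollary 2.3:** *For i.i.d. regressors with $\mathbb E\|y_k\|^4<\infty$, $\hat\rho<1$ implies*

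$$1-\rho\ge\frac{1-\hat\rho}{1+\tau^2}.$$

*Every mean square stability condition for the Hermitian step-size matrix $\hat G$ is therefore sufficient for $G$.*

### E. Validation

We compare with [2] for $R_{\rm xx}=\mathbb E[x_kx_k^H]=I$. For the normalization (2), Theorem 2.3 of [2] requires $\alpha<\frac12(1+\bar\lambda_{C,\min})$, where $\bar\lambda_{C,\min}$ is the smallest eigenvalue of the Hermitian part of $G^HG^{-1}$. Method B with $F=G^{-1}$ gives twice this value.

The eigenvalues of $G^HG^{-1}$ are $\bar g_m/g_m$, and their real parts are at least $\bar\lambda_{C,\min}$. Therefore

$$1+\bar\lambda_{C,\min}\le1+\frac{1-\tau^2}{1+\tau^2}=\alpha_{\rm ind}.$$

The range (8), valid for all input distributions, thus contains both white-input ranges. It is at least twice as long as that of [2, Theorem 2.3].

The gap can be larger. For $G=\begin{pmatrix}1&4\\0&16\end{pmatrix}$ we find $\bar\lambda_{C,\min}=\frac12-\frac18\sqrt{241}<-1$, so both earlier ranges are empty. Yet $\tau^2=1/3$, and $\alpha_{\rm ind}=3/2$.

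The test matrix of [2, (42)] is $G=(I-aZ)^{-1}$, with the upper shift matrix $Z$ and $0\le a\le1$. The numerical range of $Z$ is the disc about zero of radius $\cos\frac\pi{M+1}$ [16]. Since $G$ and $G^{-1}$ have the same $\tau$,

$$\frac\tau{\sqrt{1+\tau^2}}=a\cos\frac\pi{M+1},\qquad\alpha_{\rm ind}=2\Big(1-a^2\cos^2\frac\pi{M+1}\Big).$$

Table I evaluates the formulas for the filter length used in [2].

| $a$ | $\alpha_{\rm ind}$ | limit for Markov inputs | largest admissible $\psi$ |
|---|---|---|---|
| 0.25 | 1.875 | 1.590 | 61.1° |
| 0.5 | 1.502 | 1.269 | 30.1° |
| 0.7 | 1.024 | 1.012 | 1.4° |
| 0.9 | 0.386 | no safe step-size | none |

TABLE I. Step-size limits for the triangular Toeplitz matrix of [2], $M=50$.

## III. Conclusion

When $G+G^H>0$, the normalized filter can be tuned without knowing the input distribution. For independent regressors the exact limit is $2/(1+\tau^2)$. For Markov regressors it is $\alpha_{\rm dep}$ as long as the phase spread of $G$ and the irreversibility angle add up to at most a right angle. Beyond that point no positive step-size is safe for the whole class. Tapped delay lines with $\Delta>0$ remain open: they generally have angle $\pi/2$, while our divergent inputs have no shift structure.
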